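# Predictive control barrier functions with a random back-off: Sharp horizon-independent bounds on the distance to the safe set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive control barrier function reports how much slack a predictive safety filter needs. Its use as a measure of safety presumes that a small value indicates a state close to the safe set. The known class $\mathcal K$ bounds expressing this are nonconstructive and can degenerate as the horizon grows. This paper shows that one random back-off, drawn offline and added to all state and terminal constraints, removes this dependence. Consider any continuous dynamics with $n$ states, any given horizon, and any $\psi\in\mathcal K$ with $\int_0^1\psi(r)r^{-n-1}dr<\infty$. With high probability, the barrier function is bounded below on a given ball by a multiple of $\psi$ of the distance to the safe set, with a factor independent of the dynamics and the horizon. For $n\ge2$ the integral condition is necessary: if it fails, a single smooth system defeats every tightening within a fixed budget at all long horizons. We also give the exact criterion for every compact convex input set, at states away from the constraint boundary where the input enters additively and the drift is locally invertible. There the worst-case critical exponent remains $n$ for polytopes, but drops to $n-(m-1)/2$ for a Euclidean ball of dimension $m\ge1$.

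## I. INTRODUCTION

Predictive safety filters accept a proposed input if it can be extended to a plan that respects the constraints and ends in a terminal safe set [2]. To recover from states at which no such plan exists, Wabersich and Zeilinger [1] minimize the slack needed to satisfy iteratively tightened constraints. They show that the optimal value is a control barrier function, called the predictive control barrier function (PCBF).

The value of the PCBF has since been used in its own right. It was proposed as a safety signal for learning in [1], and it is the regression target for explicit filters in [3]. To infer from a small value that the state is close to the safe set, one needs a bound of the form

$$h_{\mathrm{PB}}(x)\ \ge\ \psi\big(|x|_{\mathcal S_{\mathrm{PB}}}\big),\qquad\psi\in\mathcal K .$$

The analysis in [1] avoids such comparison functions, noting that they would be difficult to obtain because the stage cost is not positive definite with respect to the implicit safe set. Their existence for each fixed problem was later derived from continuity and compactness [3].

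This leaves open what $\psi$ is and how it depends on the horizon. The dependence matters because long horizons are the means by which a PCBF enlarges a small terminal set. We therefore ask which comparison functions can be guaranteed regardless of the horizon and of the nonlinearity.

### A. Contributions

We add a common back-off $s$, drawn once from an interval $[0,\sigma]$, to all state and terminal constraints. The online problem keeps its form. We prove three results.

First, for arbitrary continuous dynamics and each given horizon, the PCBF is with high probability at least a constant times $r^n/\log^2(1/r)$ at small distance $r$ from the safe set. The constant is explicit and involves only $n$, the size of the constraint set, $\sigma$, and the confidence level. More generally, a multiple of $\psi$ can be guaranteed whenever $\int_0^1\psi(r)r^{-n-1}dr<\infty$ (Theorem III.2).

Second, we determine what actuation adds at interior states with additive inputs and locally invertible drift. The answer is governed by a volume $\omega(r)$ that measures the sharpest corner of the input set (Theorem III.6). Polytopic input sets leave the exponent at $n$ even under full actuation, whereas a full-dimensional ball lowers it to $(n+1)/2$.

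Third, both criteria are exact for $n\ge2$ (Theorem III.7). If $\psi$ violates the relevant criterion, there is one $C^\infty$ system, with box state constraints and a quadratic terminal barrier function, on which any given multiple of $\psi$ fails at all long horizons. It fails for every tightening within a fixed budget, even one chosen with full knowledge of the system.

### B. Related work

The closest result is the existence of class $\mathcal K$ bounds for a fixed PCBF in [3]. Distributed PCBFs are developed in [4]. Lipschitz continuity of soft-constrained value functions, which concerns upper bounds, is studied in [5].

In optimization, a lower bound of the above form is called an error bound. Linear error bounds are classical for polyhedral systems [6] and for convex systems with a Slater point [7]. For polynomial systems, explicit Hölder bounds are known, with exponents that deteriorate with the degree and the number of variables [8]. In a predictive problem the number of variables grows with the horizon.

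Perturbing constraints to obtain regularity is also an established idea [9]. In particular, [10] shows that semialgebraic constraints satisfy a constraint qualification for all but finitely many common shifts. Such results need smoothness or definability, and their constants depend on the particular program. We are not aware of an earlier error bound for nonconvex predictive problems that is uniform in the horizon, or of a matching converse.

Several ingredients are borrowed. Monotonicity in a perturbation parameter was used by Clarke to obtain regularity almost everywhere [11], and covering estimates for near-critical values go back to Yomdin [12]. The form of our criterion is modeled on Khintchine's theorem [13]. The volume $\omega$ is that of a Macbeath region [14], and the comparison of these regions with caps is known [15]. Packing along an intermediate parallel body is in the spirit of Dudley [16].

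### C. Notation and common definitions

The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $|x|_{\mathcal A}=\inf_{y\in\mathcal A}\|x-y\|$. We write $[x]_j$ for an entry of $x$, $(x)_+$ for its entrywise positive part, $e_j$ for a coordinate vector, and $\mathbf 1$ for the vector of ones. Sums of sets are Minkowski sums. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. The relation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants for $0<r\le1$.

## II. PRELIMINARIES

We study the system

$$x(k+1)=f(x(k),u(k)),\qquad u(k)\in\mathbb U\subset\mathbb R^{n_u},\tag{1}$$

with state constraint set $\mathbb X=\{x\in\mathbb R^n:c(x)\le0\}$.

### A. Predictive control barrier function

Given a horizon $N$, a tightening $\Delta_0,\dots,\Delta_{N-1}$, a terminal function $h_f$, and a weight $\alpha_f$, eliminating the slack variables from the problem in [1] gives

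$$h_{\mathrm{PB}}(x)=\min_{u_0,\dots,u_{N-1}\in\mathbb U}\ \alpha_f\big(h_f(x_N)\big)_++\sum_{i=0}^{N-1}\big\|\big(c(x_i)+\Delta_i\mathbf 1\big)_+\big\|,\tag{2}$$

where $x_0=x$ and $x_{i+1}=f(x_i,u_i)$. The safe set is $\mathcal S_{\mathrm{PB}}=\{x:h_{\mathrm{PB}}(x)=0\}$. The filter of [1, Algorithm 1] freezes the optimal slacks and applies the feasible first input closest to the proposed one.

Suppose that the relaxed constraint sets are compact, the tightening is strictly increasing, $h_f$ is a control barrier function whose safe set satisfies the tightest constraint, and $\alpha_f$ is large. Then $h_{\mathrm{PB}}$ is a control barrier function and does not increase in closed loop within its domain [1, Theorem III.6]. We use this fact only to interpret our bounds.

### B. Limitations of a fixed tightening

With the rule $\Delta_i=c_\Delta i/N$ suggested in [1], a horizon-independent lower bound can fail altogether. Let $n=1$, $c(x)=(x-1,-x-1)$, $h_f(x)=x^2-0.01$, $0<c_\Delta\le1/2$, and $N\ge2$. Let $f$ be a smooth function of $x$ alone that vanishes on $[-0.2,0.2]$ and at $1$, and equals $1+(x-1/2)^2$ on $[0.4,0.6]$.

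The trajectory from $1/2$ is $1/2,1,0,0,\dots$, so $h_{\mathrm{PB}}(1/2)=c_\Delta/N$. However, no point of $[0.4,0.6]$ lies in $\mathcal S_{\mathrm{PB}}$. The barrier value thus tends to zero while the distance stays at least $0.1$.

We call this situation a *near miss*: a slight relaxation of the constraints would create safe states far from the present ones. In the example it occurs at one constraint level. A long horizon can create near misses at many levels, and the task is to bound how many.

## III. PREDICTIVE CONTROL BARRIER FUNCTIONS WITH A RANDOM BACK-OFF

For $s\in\mathbb R$, define

$$h_s(x)=\min_{u_0,\dots,u_{N-1}\in\mathbb U}\ \alpha_f\big(h_f(x_N)+s\big)_++\sum_{i=0}^{N-1}\big\|\big(c(x_i)+(\Delta_i+s)\mathbf 1\big)_+\big\|\tag{3}$$

and $\mathcal S_s=\{x:h_s(x)=0\}$. This is exactly (2) for the data $c+s\mathbf 1$ and $h_f+s$. The back-off is selected from $[0,\sigma]$, where $\sigma>0$. Negative values appear only in the proofs.

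**Assumption 1.** The functions $f$, $c$, and $h_f$ are continuous, $\mathbb U$ is non-empty and compact, $\alpha_f\ge1$, and $0=\Delta_0\le\Delta_1\le\dots\le\Delta_{N-1}$. Moreover, $\mathbb X\subseteq R\mathbb B$ and $\mathcal S_\sigma\neq\emptyset$.

### A. Near misses

The sets $\mathcal S_s$ are closed and do not depend on $\alpha_f$. Since each individual constraint violation is bounded by the cost in (3), we have

$$\mathcal S_s\subseteq\mathcal S_{s'}\ \text{ for } s'\le s,\qquad\qquad h_s(x)\le t\ \Longrightarrow\ x\in\mathcal S_{s-t}.\tag{4}$$

A near miss at $s$ is therefore witnessed by a point of $\mathcal S_{s-t}$ far from $\mathcal S_s$. That point stays safe for all smaller back-offs, so near misses on disjoint intervals $[s-t,s]$ need well-separated witnesses. The next lemma turns this into an estimate of measure.

**Lemma III.1.** *Let $\mathcal E\subseteq[0,\sigma]$ and let $t:\mathcal E\to(0,\infty)$ be bounded. Call a finite sequence $s_1,s_2,\dots$ in $\mathcal E$ separated if $s_\ell<s_i-t(s_i)$ for all $i<\ell$. If $\sum_\ell t(s_\ell)\le\Sigma$ for every separated sequence, then $\mathcal E$ is contained in a set of measure at most $5\Sigma$.*

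*Proof.* By the Vitali covering lemma [17], the intervals $[s-t(s),s]$, $s\in\mathcal E$, contain a countable disjoint subfamily whose fivefold concentric enlargements cover $\mathcal E$. Any finitely many members, listed from right to left, give a separated sequence. The subfamily thus has total length at most $\Sigma$. ∎

### B. Theoretical analysis

We first treat arbitrary dynamics, then the effect of the input set, and finally the converse.

#### 1) Arbitrary continuous dynamics

**Theorem III.2.** *Let Assumption 1 hold and let $\psi\in\mathcal K$. For all $s\in[0,\sigma]$ outside a set of measure at most*

$$5\cdot3^n\sum_{j=0}^\infty2^{jn}\,\psi(2^{1-j}R),\tag{5}$$

*it holds that*

$$h_s(x)\ge\psi\big(|x|_{\mathcal S_s}\big)\qquad\text{for all }x\in R\mathbb B.\tag{6}$$

*The exceptional set does not depend on $\alpha_f$.*

*Proof.* Since $\emptyset\ne\mathcal S_s\subseteq R\mathbb B$, the distances in (6) are at most $2R$. Let $\mathcal E$ consist of those $s\in[0,\sigma]$ for which some $x\in R\mathbb B$ satisfies

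$$r:=|x|_{\mathcal S_s}>0,\qquad x\in\mathcal S_{s-\psi(r)} .$$

By (4), inequality (6) holds for $s\notin\mathcal E$. For each $s\in\mathcal E$, fix such a witness and set $t(s)=\psi(r)$.

Consider a separated sequence with witnesses $x^\ell$ and distances $r_\ell$. For $i<\ell$, we have $x^i\in\mathcal S_{s_i-t(s_i)}\subseteq\mathcal S_{s_\ell}$, and hence $\|x^i-x^\ell\|\ge r_\ell$. The witnesses with $2^{-j}R<r_\ell\le2^{1-j}R$ are therefore pairwise more than $2^{-j}R$ apart. Comparing volumes shows that there are at most $(1+2^{j+1})^n\le3^n2^{jn}$ of them. Each contributes at most $\psi(2^{1-j}R)$ to $\sum_\ell t(s_\ell)$, and Lemma III.1 gives (5). ∎

The series (5) converges exactly when $\int_0^1\psi(r)r^{-n-1}dr<\infty$. In that case, scaling $\psi$ makes the exceptional set as small as desired. For instance, let $s$ be uniform on $[0,\sigma]$ and let $\eta\in(0,1)$. Using $5\sum_{j\geq0}(1+j)^{-2}<9$, we obtain with probability at least $1-\eta$ that

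$$h_s(x)\ \ge\ \frac{\eta\sigma}{3^{n+2}}\cdot\frac{(r/2R)^n}{\big(1+\log_2(2R/r)\big)^2},\qquad r=|x|_{\mathcal S_s},\tag{7}$$

for all $x\in R\mathbb B\setminus\mathcal S_s$.

**Corollary III.3.** *Let Assumption 1 hold.*

1. *If (6) holds, every trajectory in $R\mathbb B$ along which $h_s$ does not increase satisfies $\psi(|x(k)|_{\mathcal S_s})\le h_s(x(0))$ for all $k$.*
2. *If (6) holds and $|\hat h-h_s|\le\varepsilon$ on $R\mathbb B$, then $\{x\in R\mathbb B:\hat h(x)\le\varepsilon\}$ contains $\mathcal S_s$, and all its points satisfy $\psi(|x|_{\mathcal S_s})\le2\varepsilon$.*
3. *Let $\Delta_{N-1}>0$ and $0<r\le2R$, and let $\mathbb X^{\mathrm{PSF}}_s$ be the safe set obtained from (3) with all $\Delta_i=0$. For $s\in[0,\sigma]$ outside a set of measure at most $5\Delta_{N-1}(4R/r)^n$, it holds that $\mathcal S_s\subseteq\mathbb X_s^{\mathrm{PSF}}\subseteq\mathcal S_s+r\mathbb B$.*

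*Proof.* Statements 1 and 2 follow directly from (6). For statement 3, note that $\mathcal S_s\subseteq\mathbb X^{\mathrm{PSF}}_s\subseteq\mathcal S_{s-\Delta_{N-1}}\cap R\mathbb B$. Apply Lemma III.1 with $t\equiv\Delta_{N-1}$ to the back-offs at which some point of $\mathbb X_s^{\mathrm{PSF}}$ is farther than $r$ from $\mathcal S_s$. The witnesses of a separated sequence are pairwise more than $r$ apart, so there are at most $(4R/r)^n$ of them. ∎

These statements bound the excursion during recovery, the error of a learned safe set, and the part of the feasible set lost to the iterative tightening. None of the bounds involves $N$ or $f$.

**Remark III.4.** The same proof relates filter interventions to predicted violations. Fix $x\in\mathcal S_\sigma$ and let $H_s(u)$ be the optimal value of (3) with $u_0=u$ fixed. The sets $\{u\in\mathbb U:H_s(u)=0\}$ satisfy (4), and the filter projects the proposed input $u_p\in\mathbb U$ onto them. Its output $u^*$ thus satisfies $\psi(\|u^*-u_p\|)\le H_s(u_p)$ outside a set of measure (5), with $n_u$ in place of $n$ and with $R$ such that $\mathbb U\subseteq R\mathbb B$. This exceptional set depends on $x$.

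#### 2) The effect of the input set

With control authority, a newly feasible successor state makes a whole set of predecessors safe. This should reduce the number of near misses. We quantify the effect on a region $\mathcal W$ where the first prediction step has additive structure.

**Assumption 2.** There are a set $\mathcal W$, a non-empty compact convex set $V\subset\mathbb R^n$, a map $F$, and constants $L\ge1$ and $r_0,R_F>0$ such that:

1. for $x\in\mathcal W+r_0\mathbb B$, it holds that $c(x)+\sigma\mathbf 1\le0$ and $f(x,\mathbb U)=F(x)+V$;
2. for $x\in\mathcal W$ and $0<r\le r_0$, it holds that $\|F(x)\|\le R_F$ and $F(x+r\mathbb B)\supseteq F(x)+(r/L)\mathbb B$.

This covers $f(x,u)=F(x)+Bu$ with convex $\mathbb U$ and $V=B\mathbb U$, on any compact set where $c(x)+\sigma\mathbf 1<0$ and $F$ is $C^1$ with invertible Jacobian. No structure is required outside a neighborhood of $\mathcal W$.

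**Definition III.5.** For $v\in V$ and $r>0$, let

$$M(v,r)=\{d:\ v+d\in V+r\mathbb B,\ \ v-d\in V+r\mathbb B\},\qquad\omega(r)=\inf_{v\in V}\operatorname{vol}M(v,r).$$

For $\psi\in\mathcal K$, let

$$\Gamma(\psi)=\begin{cases}\displaystyle\sum_{j=0}^\infty\frac{\psi(2^{-j}r_0)}{\omega(2^{-j}r_0)},&\dim V<n,\\[3mm]\displaystyle\sup_{0<r\le r_0}\frac{\psi(r)}{\omega(r)},&\dim V=n.\end{cases}$$

A *chain* is a finite sequence of triples $(a_\ell,v_\ell,r_\ell)\in\mathbb R^n\times V\times(0,\infty)$ such that

$$a_i\notin a_\ell-v_\ell+V+r_\ell\mathbb B\qquad\text{for all }i<\ell.\tag{8}$$

The set $M(v,r)$ is convex, symmetric, and contains $r\mathbb B$. Convexity of $V$ gives $\theta M(v,r)\subseteq M(v,\theta r)$ for $0<\theta\le1$, so

$$\theta^n\omega(r)\le\omega(\theta r)\le\omega(r).\tag{9}$$

A chain remains a chain if triples are deleted or radii are reduced.

**Theorem III.6.** *Let Assumptions 1 and 2 hold and let $\psi\in\mathcal K$. There is a constant $C$, depending only on $n,V,L,r_0,R_F$, such that for all $s\in[0,\sigma]$ outside a set of measure at most $C\,\Gamma(\psi)$,*

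$$h_s(x)\ge\psi\big(\min\{|x|_{\mathcal S_s},r_0\}\big)\qquad\text{for all }x\in\mathcal W.\tag{10}$$

*The exceptional set does not depend on $\alpha_f$.*

*Proof.* We show that near misses produce chains, and then bound the chains by Lemma A.1.

*a) Near misses produce chains.* Let $\mathcal A_s$ be the set of states $x_1$ from which the constraints of stages $1,\dots,N$ in (3) can be met without slack. These sets decrease with $s$. By Assumption 2, for $x\in\mathcal W+r_0\mathbb B$ and $s\le\sigma$,

$$x\in\mathcal S_s\iff(F(x)+V)\cap\mathcal A_s\ne\emptyset.\tag{11}$$

Let $\mathcal E$ consist of those $s\in[0,\sigma]$ for which some $x\in\mathcal W$ has $\varrho:=\min\{|x|_{\mathcal S_s},r_0\}>0$ and $x\in\mathcal S_{s-\psi(\varrho)}$. By (4), inequality (10) holds outside $\mathcal E$.

For $s\in\mathcal E$, fix a witness $x$ and set $t(s)=\psi(\varrho)$. By (11), there is $v\in V$ with $a:=F(x)+v\in\mathcal A_{s-t(s)}$. Since $x+(\varrho/2)\mathbb B$ does not meet $\mathcal S_s$, (11) and Assumption 2 also give

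$$\Big(a-v+V+\frac{\varrho}{2L}\mathbb B\Big)\cap\mathcal A_s=\emptyset .$$

Along a separated sequence, $a_i\in\mathcal A_{s_\ell}$ for $i<\ell$. Hence the triples $(a_\ell,v_\ell,\varrho_\ell/2L)$ form a chain with $a_\ell\in R_F\mathbb B+V$.

*b) The case $\dim V<n$.* The triples with $2^{-j-1}r_0<\varrho_\ell\le2^{-j}r_0$ form a chain with common radius $2^{-j-2}r_0/L$. By Lemma A.1 and (9), their number is at most $C'/\omega(2^{-j}r_0)$, where $C'$ depends only on the listed quantities. Summing over $j$ gives $\sum_\ell t(s_\ell)\le C'\Gamma(\psi)$.

*c) The case $\dim V=n$.* Lemma A.1 and (9) give $\sum_\ell\omega(\varrho_\ell)\le C'$. Therefore $\sum_\ell t(s_\ell)\le C'\Gamma(\psi)$ again.

In both cases Lemma III.1 completes the proof. ∎

#### 3) The criteria are exact

For fixed smooth data, one might expect the arbitrary families of sets allowed in these proofs not to occur. A long horizon, however, can amplify features that are arbitrarily small in every derivative. This lets a single smooth system realize the worst case.

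**Theorem III.7.** *Let $n\ge2$, let $V\subseteq\mathbb B$ be non-empty, compact, and convex, and let $\psi\in\mathcal K$ satisfy $\Gamma(\psi)=\infty$ for $r_0=1$. There exist a $C^\infty$ system (1) with $\mathbb U=V$, a box $\mathbb X$, a quadratic $h_f$, and a ball $\mathcal W$ with the following properties, for every $\alpha_f\ge1$, every $\sigma\in(0,1)$, and every nondecreasing tightening with $\Delta_0=0$ and $\Delta_{N-1}+\sigma\le1$.*

1. *Assumptions 1 and 2 hold with this $V$ and $L=r_0=1$. For $s\in[0,\sigma]$, the function $h_f+s$ is a control barrier function whose safe set satisfies all tightened constraints.*
2. *For every $\kappa>0$ there is $\bar N$, depending only on $\kappa$ and the system, such that for all $N\ge\bar N$ and all $s\in[0,\sigma]$, some $x\in\mathcal W$ satisfies*

$$h_s(x)<\kappa\,\psi\big(\min\{|x|_{\mathcal S_s},1\}\big).$$

For $V=\{0\}$ we have $\omega(r)=r^n\operatorname{vol}\mathbb B$, so the integral condition following Theorem III.2 is necessary. In particular, $\psi(r)=r^n$ just fails.

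*Proof.* The system has three zones. The first applies the input. The second tests whether the state lies on one of many small islands and encodes the result in two tiny numbers. The third amplifies these numbers until the constraints detect them.

*a) Islands.* Lemma B.1 provides a unit vector $\nu$ and, for every $k\ge1$, a chain with

$$a_\ell\in2^{-k}\nu+2^{-k-3}\mathbb B,\qquad\max_{w\in V}\langle\nu,w-v_\ell\rangle+r_\ell\le2^{-k-1},\qquad\sum_\ell\psi(r_\ell)\ge k.\tag{12}$$

We suppress the index $k$ on the members of a chain and write $Z_\ell=a_\ell-v_\ell+V+r_\ell\mathbb B$. Note that (12) implies $r_\ell\le1/4$.

Around each $a_\ell$ of chain $k$, place a closed ball $D_\ell$ of radius at most $2^{-k-5}$, called an island. Choose the radii so small that, within each chain, the doubled balls are disjoint and $D_i\cap Z_\ell=\emptyset$ for $i<\ell$. This is possible by (8).

On the doubled balls of chain $k$, the functional $\langle\nu,\cdot\rangle$ takes values in $2^{-k}[13/16,19/16]$. Doubled balls of different chains are therefore disjoint as well. Furthermore, $\langle\nu,\cdot\rangle\le\frac{26}{16}2^{-k}$ on each $Z_\ell$ of chain $k$, whereas $\langle\nu,\cdot\rangle\ge\frac{27}{16}2^{-k}$ on the islands of earlier chains. Thus $Z_\ell$ meets no island of an earlier chain.

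Within each chain, define the levels

$$\tau_\ell=1-2\,\frac{\sum_{i\le\ell}\psi(r_i)}{\sum_i\psi(r_i)}.$$

They decrease from $\tau_0=1$ to $-1$, and $\tau_{\ell-1}-\tau_\ell\le2\psi(r_\ell)/k$.

*b) The system.* Choose smooth functions $\beta_\ell,\tilde\beta_\ell$ with values in $[0,1]$. Let $\beta_\ell$ be supported in $D_\ell$ with $\beta_\ell(a_\ell)=1$. Let $\tilde\beta_\ell$ be supported in the doubled ball and equal to $1$ on $D_\ell$. Set

$$p=\sum_k2^{-T_k}\sum_\ell(40-\tau_\ell)\tilde\beta_\ell,\qquad q=\sum_k4^{-T_k}\sum_\ell\beta_\ell ,$$

where the inner sums run over chain $k$. Take integers $1\le T_1<T_2<\cdots$ so large that the $k$-th terms have $C^k$ norm at most $2^{-k}$. Then $p$ and $q$ are $C^\infty$.

Fix smooth scalar functions $\phi,\chi,\varphi$ such that

- $\phi(z)=2z$ for $z\le21$, and $\phi(z)=0$ for $z\ge39$;
- $\chi(y)=1$ and $\varphi(y)=2y$ for $y\le1$;
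- $\chi(y)=0$ and $\varphi(y)=4$ for $y\ge2$.

With $y=[x]_2-20$, define

$$f(x,u)=\begin{cases}x+20e_1+u,&\|x+20e_1\|\le5,\\ p(x)\,e_1+(20+q(x))\,e_2,&\|x\|\le5,\\ \phi([x]_1)\chi(y)\,e_1+(20+\varphi(y))\,e_2,&[x]_2\ge10.\end{cases}$$

The zones are at positive distance from each other, so smooth cutoffs extend $f$ to a $C^\infty$ map. Let

$$c(x)=(x-40\cdot\mathbf 1,\,-x-40\cdot\mathbf 1),\qquad h_f(x)=\|x-24e_2\|^2-1,\qquad\mathcal W=-20e_1+3\mathbb B .$$

The ball $24e_2+2\mathbb B$ lies well inside $\mathbb X$ and is mapped to its center in one step. Hence $h_f+s$ is a control barrier function on this ball for $0\le s<1$, and $24e_2\in\mathcal S_\sigma$. Together with $F(x)=x+20e_1$, this proves statement 1.

*c) Predicted trajectories.* Suppose that $x_1\in5\mathbb B$. From stage $2$ onward the trajectory stays in the third zone and does not depend on the inputs.

If $x_1$ lies on no island, then $q(x_1)=0$. Thus $y=0$ at all later stages and the terminal constraint is violated.

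If $x_1$ lies on the island $D_\ell$ of chain $k$, the first entry doubles at each step until

$$[x_{T_k+2}]_1=40-\tau_\ell,\tag{13}$$

after which it is zero. Meanwhile, $y=2^{i-2T_k}\beta_\ell(x_1)\le2$ at stage $i+2$ for $0\le i\le2T_k+1$. The terminal constraint is therefore violated whenever $2\le N<N_k:=2T_k+4$.

If moreover $x_1=a_\ell$, the state equals $24e_2$ from stage $N_k$ onward. In that case all entries of $x_1,x_2,\dots$ other than (13) have magnitude at most $24$.

*d) Every tightening has a near miss.* Let $N_k\le N<N_{k+1}$ and put $\tau=\Delta_{T_k+2}+s\in[0,1]$. Select $\ell$ in chain $k$ with $\tau_\ell<\tau\le\tau_{\ell-1}$, and let

$$x=a_\ell-v_\ell-20e_1\in\mathcal W .$$

The input $v_\ell$ gives $x_1=a_\ell$. By part c), the only violated constraint is the one on (13), so

$$h_s(x)\le\tau-\tau_\ell\le2\psi(r_\ell)/k.\tag{14}$$

Now take any initial state in $x+r_\ell\mathbb B$ and any input. The successor lies in $Z_\ell\subseteq5\mathbb B$. By part a), there are only three possibilities.

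- It lies on no island. Then the terminal constraint is violated.
- It lies on an island of a later chain. Then the terminal constraint is violated because $N<N_{k+1}$.
- It lies on an island $D_i$ of chain $k$ with $i\ge\ell$. Then the constraint at stage $T_k+2$ is violated because $\tau>\tau_\ell\ge\tau_i$.

Hence $|x|_{\mathcal S_s}\ge r_\ell$. Combining this with (14) proves statement 2 with $\bar N=N_{k}$ for any $k>2/\kappa$. ∎

## IV. BACK-OFF DESIGN

The results suggest a small addition to the terminal design of [1, Section IV].

*Step 1.* Let $h_f(x)=x^\top Px-\gamma_x$, and suppose that the terminal feedback strictly decreases $x^\top Px$ at every nonzero state of the terminal domain. Choose $\sigma<\gamma_x$ and a strictly increasing tightening such that $c(x)+(\Delta_{N-1}+\sigma)\mathbf 1\le0$ whenever $h_f(x)\le0$. Then $h_f+s$ meets the terminal requirements for every $s\in[0,\sigma]$.

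*Step 2.* With $N$ and the tightening fixed, draw $s$ uniformly from $[0,\sigma]$. Bound (7) then holds with probability at least $1-\eta$. This guarantee is for the chosen horizon, and we do not claim that one draw serves all horizons.

*Step 3.* Select $\alpha_f\ge1$ as required in [1] for the data $c+s\mathbf 1$ and $h_f+s$. This can be done after the draw because the exceptional set does not depend on $\alpha_f$. The randomization affects only the distance bound, since the recovery result of [1] applies to every outcome.

## V. EXAMPLES

We evaluate the criterion analytically for common input sets and then show that upper bounds behave differently. Throughout, $m=\dim V$ and $E=\operatorname{span}(V-V)$.

### A. Polytopic input sets

At a vertex $v$, there are a unit vector $\nu$ and $\epsilon>0$ with $\langle\nu,w-v\rangle\le-\epsilon\|w-v\|$ for all $w\in V$. Let $d\in M(v,r)$ and choose $w_\pm\in V$ within distance $r$ of $v\pm d$. Then $\|w_++w_--2v\|\le2r$, which gives $\epsilon\|w_+-v\|\le2r$ and $\|d\|\le(1+2/\epsilon)r$. Since $M(v,r)\supseteq r\mathbb B$ at every $v$, we obtain $\omega(r)\asymp r^n$.

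### B. Round input sets

Let $V=\mathbb B\cap E$ with $m\ge1$, and let $v\in V$. Split $d$ into a component along $v$ (any line in $E$ if $v=0$), a component in $E^\perp$, and a remainder.

If the first two have norm at most $r/3$ and the remainder has norm at most $\sqrt{2r/3}$, then $d\in M(v,r)$. Conversely, if $\|v\|=1$, $r\le1$, and $d\in M(v,r)$, these norms are at most $r$, $r$, and $\sqrt{3r}$. Thus $\omega(r)\asymp r^{\,n-(m-1)/2}$.

For $n\ge2$, the theorems give the following exact worst-case conditions for a multiple of $\psi$ to be guaranteed. All rows except the first refer to Assumption 2.

| Setting | Condition on $\psi$ |
|---|---|
| Arbitrary continuous dynamics | $\int_0^1\psi(r)\,r^{-n-1}dr<\infty$ |
| Polytope, $m<n$ | $\int_0^1\psi(r)\,r^{-n-1}dr<\infty$ |
| Polytope, $m=n$ | $\psi(r)=O(r^n)$ |
| Ball, $1\le m<n$ | $\int_0^1\psi(r)\,r^{-n-1+(m-1)/2}dr<\infty$ |
| Ball, $m=n$ | $\psi(r)=O(r^{(n+1)/2})$ |

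If $V=V_0+\rho\mathbb B$ with $\rho>0$, every point of $V$ lies in a ball of radius $\rho$ inside $V$, so $\omega(r)$ is at least of order $r^{(n+1)/2}$. Rounding the corners of a full-dimensional input box therefore improves the exponent from $n$ to $(n+1)/2$. No input set does better, because every compact $V$ touches an enclosing ball, and at the contact point $\operatorname{vol}M(v,r)=O(r^{(n+1)/2})$.

### C. Upper bounds

The back-off does not provide a horizon-independent upper comparison function. Consider $x(k+1)=2x(k)+u(k)$ with $|u|\le1$, $\mathbb X=[-3,3]$, $h_f(x)=x^2-1/16$, $\sigma=1/32$, and $\Delta_{N-1}\le1$.

The state $1-2^{-N}$ reaches the origin in $N$ steps and belongs to every $\mathcal S_s$ with $s\in[0,\sigma]$. From $1-2^{-N-1}$, all input sequences give $x_N\ge1/2$. Hence $h_s\ge3/16$ at distance at most $2^{-N-1}$ from the safe set.

## VI. CONCLUSION

We have determined which lower comparison functions can be guaranteed for a predictive control barrier function independently of the horizon. With a random back-off and arbitrary continuous dynamics, the threshold is an integral condition with the state dimension as critical exponent. At interior states with additive inputs and locally invertible drift, it is determined by the shape of the input set. For $n\ge2$, no tightening within a fixed budget can improve either criterion in the worst case.

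The extremal systems are smooth but not analytic, and they have the structure of Assumption 2 only near the region under study. Better exponents may therefore hold for analytic or globally invertible models. The effect of actuation at states on the constraint boundary also remains open.

## REFERENCES

[1] K. P. Wabersich and M. N. Zeilinger, "Predictive control barrier functions: Enhanced safety mechanisms for learning-based control," arXiv:2105.10241, 2021.

[2] K. P. Wabersich and M. N. Zeilinger, "A predictive safety filter for learning-based control of constrained nonlinear dynamical systems," *Automatica*, vol. 129, 2021.

[3] A. Didier and M. N. Zeilinger, "Approximate predictive control barrier function for discrete-time systems," arXiv:2411.11610, 2024.

[4] J. Ohnemus, A. Didier, A. Aboudonia, A. Carron, and M. N. Zeilinger, "Distributed predictive control barrier functions: Towards scalable safety certification in modular multi-agent systems," arXiv:2603.29560, 2026.

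[5] N. Chatzikiriakos, K. P. Wabersich, F. Berkel, P. Pauli, and A. Iannelli, "Learning soft constrained MPC value functions: Efficient MPC design and implementation providing stability and safety guarantees," arXiv:2401.07780, 2024.

[6] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[7] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, vol. 13, 1975.

[8] G. Li, B. S. Mordukhovich, and T. S. Pham, "New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors," *Math. Program.*, vol. 153, 2015.

[9] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Math. Oper. Res.*, vol. 4, 1979.

[10] J. Bolte, A. Hochart, and E. Pauwels, "Qualification conditions in semialgebraic programming," *SIAM J. Optim.*, vol. 28, 2018.

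[11] F. H. Clarke, "A new approach to Lagrange multipliers," *Math. Oper. Res.*, vol. 1, 1976.

[12] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[13] A. Khintchine, "Einige Sätze über Kettenbrüche, mit Anwendungen auf die Theorie der Diophantischen Approximationen," *Math. Ann.*, vol. 92, 1924.

[14] A. M. Macbeath, "A theorem on non-homogeneous lattices," *Ann. of Math.*, vol. 56, 1952.

[15] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, 1988.

[16] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[17] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[18] T. Bonnesen and W. Fenchel, *Theorie der konvexen Körper*. Springer, 1934.

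## APPENDIX

### A. Technical lemma for the proof of Theorem III.6

**Lemma A.1.** *Consider a chain with $a_\ell\in R_F\mathbb B+V$ and $r_\ell\le r_0$. There is a constant $C$, depending only on $n,V,r_0,R_F$, with the following properties.*

1. *If all radii equal $r$, the chain has at most $C/\omega(r)$ members.*
2. *If $\dim V=n$, then $\sum_\ell\omega(r_\ell)\le C$, whether or not the radii agree.*

*Proof.* For statement 1, consider the sets

$$Y_\ell=a_\ell-\tfrac12v_\ell+\tfrac12M(v_\ell,r).$$

They have volume at least $2^{-n}\omega(r)$ and lie in the bounded set $R_F\mathbb B+V-\frac12(V+r_0\mathbb B)$. Suppose that $Y_i$ and $Y_\ell$ meet for some $i<\ell$. Then there are $d_i\in M(v_i,r)$ and $d_\ell\in M(v_\ell,r)$ with

$$a_i-a_\ell+v_\ell=\tfrac12(v_\ell+d_\ell)+\tfrac12(v_i-d_i)\in V+r\mathbb B,\tag{15}$$

contradicting (8). The sets are thus disjoint, and the claim follows by comparing volumes.

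For statement 2, let $o+\rho\mathbb B\subseteq V$ with $\rho>0$, and set

$$\lambda_\ell=\min\Big\{\frac{r_\ell}{\operatorname{diam}V},\frac12\Big\},\qquad v_\ell'=v_\ell+\lambda_\ell(o-v_\ell),\qquad M_\ell'=(1-\lambda_\ell)M(v_\ell,\lambda_\ell\rho).$$

Then $\|v_\ell-v_\ell'\|\le r_\ell$ and

$$v_\ell'\pm M_\ell'\subseteq(1-\lambda_\ell)V+\lambda_\ell(o+\rho\mathbb B)\subseteq V .$$

Redefine $Y_\ell=a_\ell-\frac12v_\ell'+\frac12M_\ell'$. If $Y_i$ and $Y_\ell$ meet for some $i<\ell$, the computation (15) gives $a_i-a_\ell+v_\ell'\in V$. Hence $a_i-a_\ell+v_\ell\in V+r_\ell\mathbb B$, again contradicting (8).

These disjoint sets lie in $R_F\mathbb B+V-\frac12V$ and have volume at least $4^{-n}\omega(\lambda_\ell\rho)$. The ratio $\lambda_\ell\rho/r_\ell$ is bounded below in terms of $V$ and $r_0$, so by (9) this volume is at least a constant times $\omega(r_\ell)$. ∎

### B. Technical lemma for the proof of Theorem III.7

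We use the following classical fact [18]. If $\zeta$ is the centroid of a convex body $G\subset\mathbb R^n$, then $\zeta-(g-\zeta)/n\in G$ for all $g\in G$.

**Lemma B.1.** *Let $V\subseteq\mathbb B$ be non-empty, compact, and convex, and let $\psi\in\mathcal K$ satisfy $\Gamma(\psi)=\infty$ for $r_0=1$. Then there is a unit vector $\nu$ such that, for every $k\ge1$, some chain satisfies (12).*

*Proof.* Let $m=\dim V$ and $E=\operatorname{span}(V-V)$. Below, $c_1,c_2,c_3>0$ depend only on $n$, and zero-dimensional volume is counting measure.

*a) One radius in one slice.* For $r>0$, choose $v=v(r)\in V$ with $\operatorname{vol}M(v,r)\le2\omega(r)$. Put $K=V-v+r\mathbb B$, so that $M:=M(v,r)=K\cap(-K)$. Let $\zeta$ be the centroid of the polar body $K^\circ$. We claim that

$$d\in K,\quad\langle\zeta,d\rangle\ge0\quad\Longrightarrow\quad d\in nM.\tag{16}$$

Indeed, for $g\in K^\circ$ the centroid property gives $\langle\zeta-(g-\zeta)/n,\,d\rangle\le1$. Hence $\langle g,-d\rangle\le n$ for all $g\in K^\circ$, which means $-d\in nK$. Since also $d\in K\subseteq nK$, the claim follows.

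Let $P$ be an $m$-dimensional ball of radius $\rho$ in a translate of $E$. Choose a maximal subset of $P$ whose pairwise differences lie outside $nM$. It is finite because $M\supseteq r\mathbb B$, and the translates of $n(M\cap E)$ by its points cover $P$. Moreover,

$$M\supseteq\tfrac12(M\cap E)+\tfrac12(r\mathbb B\cap E^\perp),$$

so $\operatorname{vol}_m(M\cap E)$ is at most a constant times $\omega(r)/r^{n-m}$. The subset therefore has at least

$$c_1\rho^m\,r^{n-m}/\omega(r)\tag{17}$$

points. List them in order of nonincreasing $\langle\zeta,\cdot\rangle$. For $i<\ell$, (16) gives $a_i-a_\ell\notin K$. The triples $(a_\ell,v,r)$ thus form a chain.

*b) The case $m=n$.* Choose a sequence $r\to0$ along which $\psi(r)/\omega(r)\to\infty$. Then $\omega(r)\to0$. The set $M(v(r),r)$ contains the ball of radius $|v(r)|_{\partial V}$, so $v(r)$ approaches the boundary of $V$. Pass to a subsequence converging to a boundary point, and let $\nu$ be an outer unit normal there. Along this subsequence,

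$$\max_{w\in V}\langle\nu,w-v(r)\rangle+r\to0 .$$

Given $k$, apply part a) with $P=2^{-k}\nu+2^{-k-3}\mathbb B$. By (17), the resulting chain satisfies (12) once $r$ is far enough along the subsequence.

*c) The case $m<n$.* Let $\nu\in E^\perp$ be a unit vector, so that $\langle\nu,w-v\rangle=0$ for all $v,w\in V$. Put $\rho=2^{-k-4}$ and use orthonormal coordinates on $E^\perp$. Define

$$G_j=\{2^{-j}z:\ z\in\mathbb Z^{n-m},\ [z]_1\text{ odd}\}\cap\rho\mathbb B .$$

These sets are pairwise disjoint. There is $j_0\ge k$ such that $G_j$ has at least $c_2\rho^{n-m}2^{j(n-m)}$ points for all $j\ge j_0$.

For $j_0\le j\le J$ and each $g\in G_j$, apply part a) with $r=2^{-j-1}$ to the slice

$$P=2^{-k}\nu+g+(\rho\mathbb B\cap E)\ \subseteq\ 2^{-k}\nu+2^{-k-3}\mathbb B .$$

Concatenate the resulting chains in order of nondecreasing $j$. The $E^\perp$ coordinate of a slice with index $j$ differs from that of every earlier slice by at least $2^{-j}>r$. On the set $a_\ell-v_\ell+V+r\mathbb B$, this coordinate differs from that of $a_\ell$ by at most $r$. Hence the concatenation is a chain.

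It satisfies the first two conditions of (12). By (17),

$$\sum_\ell\psi(r_\ell)\ \ge\ c_3\rho^n\sum_{j=j_0}^{J}\frac{\psi(2^{-j-1})}{\omega(2^{-j-1})}.$$

Since $\Gamma(\psi)=\infty$, the right-hand side exceeds $k$ for large $J$. ∎
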